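# Trajectory Convergence from Energy Decrease along Gradient-dependent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider trajectories that are only known to satisfy an energy decrease condition, and ask which conditions force them to converge. Coordinate-wise decrease does and plain decrease does not, although both allow motion at no energy cost. We describe a condition by its free moves, a set $\Lambda$ of pairs (gradient $g$, direction $a$), and charge other moves in proportion to their distance to $\Lambda$. For semialgebraic $\Lambda$, we show that convergence holds for all smooth strongly convex energies if and only if the form $a^Tdg$ vanishes on $\Lambda$. For general energies, this property implies that the trajectory converges or accumulates only where the curvature vanishes in specific directions. The criterion is valid in an o-minimal structure exactly when that structure is polynomially bounded. We apply it to descent along singular vectors and to greedy algorithms with local search.

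## 1 Introduction

We consider an absolutely continuous trajectory $y:\mathbb R^+\to\mathbb R^n$ and an energy $V:\mathbb R^n\to\mathbb R$, and write $g=\nabla V(y)$. Hendrickx and Gerencsér [8], extending work with Fidan on quadratic energies [9], showed that

$$\dot y_i\,g_i\le0,\qquad i=1,\dots,n,\tag{1}$$

forces $y$ to converge when $V$ is strongly convex and smooth enough, whatever mechanism produces the trajectory. They also noted that $\dot y^Tg\le0$ does not suffice, because of the spiral $y(t)=(1+e^{-t})(\cos t,\sin t)$, along which $\frac12\|y\|^2$ decreases. We ask what separates these two conditions.

Both allow velocities orthogonal to the gradient, so the answer is not an angle bound. A formal resemblance to (1) is not enough either. For a symmetric matrix $Y$ with gradient $G$, an obvious analogue of (1) is $G\dot Y+\dot YG\preceq0$. With $V(Y)=\frac12\|Y\|^2$, it holds strictly along the non-convergent trajectory

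$$Y(t)=(1+e^{-t})\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.$$

On the other hand, we will see that descending at arbitrary speeds along the singular pairs of $G$ does force convergence, although these directions range over a continuum and rotate with the gradient.

Our answer involves only the moves that cost no energy. Convergence is guaranteed exactly when these are *isotropic*: along any curve of free moves $(g,a)$, the gradient $g$ varies orthogonally to the direction $a$. Under (1), the direction $e_i$ is free only on the hyperplane $g_i=0$, to which it is indeed orthogonal. Under plain decrease, and in the matrix example above, this orthogonality fails.

Many convergence results for descent methods rely on Łojasiewicz inequalities [1,12]. They assume an analytic or definable energy and an angle condition, and prove that the length is finite. Here the decrease condition is definable, the energy need not be, and the length can be infinite. Our setting is closer to that of projections in arbitrary order onto finitely many subspaces [2], which corresponds to $V=\frac12\|x\|^2$ with free moves normal to the subspaces. In that case Kirchheim, Kopecká and Müller [11] bounded the squared displacement by the energy decrease, with a constant independent of the position of the subspaces, and Güntürk and Thao [6] proved that the length is finite. We obtain an inequality of the first type for curved sets of free moves and general energies, with a constant that depends on both. We know of no earlier necessary and sufficient criterion of this kind.

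The link between isotropic sets and stratifications is classical [10, Ch. VIII]. Stratifications are also an established tool in nonsmooth optimization [4], where Lai and Song [14] have used Lipschitz stratifications to bound the diameter of subgradient sequences.

Section 2 states the criterion, and Section 3 shows that its assumptions are needed. Section 4 applies it to spectral and greedy methods. The main proof occupies Section 5, and Section 6 lists open questions.

## 2 Main results

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. A *set of free moves* is a nonempty set $\Lambda\subset\{(g,a)\in\mathbb R^n\times\mathbb S: g^Ta=0\}$. We put $d_\Lambda(g,a)=\inf_{(g',a')\in\Lambda}(\|g-g'\|+\|a-a'\|)$ and define the *price* of a velocity $v$ by

$$\pi(g,v)=\inf\Big\{\sum_j|\lambda_j|\,d_\Lambda(g,a_j)\;:\;v=\sum_j\lambda_ja_j,\ a_j\in\mathbb S\Big\},\tag{2}$$

where the sums are finite. The price is a seminorm in $v$. It is $O(\|v\|)$ for bounded $g$, and is upper semicontinuous. Our decrease condition is that, for some $\kappa>0$ and almost every $t$,

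$$\pi\big(\nabla V(y),\dot y\big)\le-\kappa\,\frac{d}{dt}V(y).\tag{3}$$

This covers three familiar conditions.

- If $\Lambda=\{0\}\times\mathbb S$, then $\pi(g,v)=\|g\|\|v\|$, and (3) is the angle condition.
- If $\Lambda$ contains all orthogonal pairs, then $\pi(g,v)\le|g^Tv|$, and (3) with $\kappa=1$ is plain decrease.
- If $\Lambda=\Lambda_c:=\bigcup_i\{(g,e_i):g_i=0\}$, then $\pi(g,v)\le\sum_i|g_iv_i|$, and (1) implies (3).

We call a set or a map *tame* if it is definable in a fixed polynomially bounded o-minimal expansion of the real field [5]. The reader may take this to mean semialgebraic, or globally subanalytic. We say that $\Lambda$ is *isotropic* if

$$a(s)^Tg'(s)=0\quad\text{along every tame } C^1\text{ curve }(g(s),a(s))\text{ in }\Lambda.\tag{4}$$

To treat non-convex energies, let $\mathcal F$ be the set of 1-Lipschitz fields $f:\mathbb R^n\to\mathbb R^n$ with $\|f\|\le1$ and $f(g)^Ta=0$ for all $(g,a)\in\Lambda$. Define

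$$N(g)=\{v: f(g)^Tv=0\ \text{ for all }f\in\mathcal F\}.$$

A point $\bar x$ is *degenerate* if there are $x_k\ne x_k'$, both tending to $\bar x$, such that

$$\frac{x_k'-x_k}{\|x_k'-x_k\|}\to v\in N(\nabla V(\bar x)),\qquad \frac{(x_k'-x_k)^T(\nabla V(x_k')-\nabla V(x_k))}{\|x_k'-x_k\|^2}\to0.$$

When $V$ is $C^2$, this says that $v^T\nabla^2V(\bar x)v=0$ for some nonzero $v\in N(\nabla V(\bar x))$.

**Theorem 1** *Let $\Lambda$ be tame and isotropic, and let $V$ have a locally Lipschitz gradient. For every trajectory satisfying (3), at least one of the following holds:*

*(a) $y$ converges;*

*(b) every accumulation point of $y$ is degenerate.*

*Moreover, for each non-degenerate $\bar x$ there are $\delta,C>0$ such that every absolutely continuous curve with $\|y(s)-\bar x\|\le\delta$ satisfies, for all $t\ge s$,*

$$\min\big(\delta,\|y(t)-y(s)\|\big)^2\le C\int_s^t\pi\big(\nabla V(y),\dot y\big).\tag{5}$$

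We prove this in Section 5. To state the converse, call a *dictionary* a finite family $\mathcal D$ of tame $C^1$ submanifolds of $\mathbb S$, possibly of dimension 0, and let

$$\Lambda_{\mathcal D}=\bigcup_{D\in\mathcal D}\{(g,a):a\in D,\ g\perp a,\ g\perp T_aD\}.$$

The relation $g\perp T_aD$ means that $a$ is a stationary point of $a\mapsto g^Ta$ on $D$. For $\Lambda_c$, the dictionary consists of $n$ points and stationarity is automatic.

**Theorem 2** *For a tame set of free moves $\Lambda$, the following are equivalent:*

*(i) for every strongly convex $V$ with locally Lipschitz gradient and every $\kappa$, all trajectories satisfying (3) converge;*

*(ii) $\Lambda$ is isotropic;*

*(iii) $\Lambda\subset\Lambda_{\mathcal D}$ for some dictionary $\mathcal D$.*

We will use the following standard consequences of cell decomposition [5].

**(T1)** Tame subsets of $\mathbb R$ are finite unions of points and intervals, and tame curves are piecewise $C^k$ for every $k$. A tame subset of $\mathbb R^n\times\mathbb R^n$ is a finite union of cells $\Gamma$ with two properties. The projection $S$ of $\Gamma$ on the first factor is, after permuting coordinates, the graph of a tame $C^1$ map over an open subset of some $\mathbb R^d$. Through any point of $\Gamma$, any vector tangent to $S$ lifts to the velocity of a tame $C^1$ curve in $\Gamma$.

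**PROOF of Theorem 2.** A strongly convex $V$ has compact sublevel sets and no degenerate point, so (ii) implies (i) by Theorem 1. The converse is Proposition 4 below.

Since $g^Ta=0$ on $\Lambda$, condition (4) is equivalent to $g(s)^Ta'(s)=0$. Under (iii), a tame curve in $\Lambda$ lies piecewise in one of the sets forming $\Lambda_{\mathcal D}$. Hence $g^Ta'=0$ outside a finite set, and everywhere by continuity. Under (ii), apply (T1) to $\Lambda$ with $a$ as the first factor. The lifting property gives $g\perp T_aS$ on each cell, so the projections $S$ form the required dictionary. □

For $\Lambda_c$ we obtain a version of [8, Theorem 1] that needs no Lipschitz Hessian and lets some coordinates move uphill.

**Corollary 3** *Let $V$ be $C^2$, and suppose that $\sum_i|\dot y_ig_i|\le-\kappa\,\dot y^Tg$ almost everywhere. If $y$ does not converge, then at every accumulation point $\bar y$ there is a $v\ne0$ with $v^T\nabla^2V(\bar y)v=0$ and $v_i\frac{\partial V}{\partial x_i}(\bar y)=0$ for all $i$.*

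**PROOF.** The set $\Lambda_c$ is isotropic and (3) holds. The fields $g\mapsto\min(1,|g_i|)e_i$ belong to $\mathcal F$, so $v\in N(g)$ implies $v_ig_i=0$. □

**Remark 1** *If the Hessian is semidefinite, $v$ lies in its kernel, which is the conclusion stated in [8]. In general only $v^T\nabla^2V(\bar y)v=0$ holds. For example, $y(t)=(0,\sin t)$ satisfies (1) for $V=x_1x_2$, whose Hessian is invertible.*

## 3 Tightness

We first show that a single curve violating (4) is enough to lose convergence.

**Proposition 4** *If $\Lambda$ is tame and not isotropic, there are a strongly convex $C^2$ energy and a non-convergent trajectory that satisfies (3) with strictly decreasing energy.*

**PROOF.** Take a curve violating (4). After restricting, shifting and possibly reversing its parameter, we may assume that it is $C^3$ near $s=0$, that $b:=a(0)^Tg'(0)>0$, and that $u:=g(0)\ne0$. Let $\gamma(s)=\int_0^sa$. By the implicit function theorem, the equation $g'(s)^T(x-\gamma(s))=0$ defines a $C^2$ function $s=\sigma(x)$ near $0$, with $\sigma(\gamma(s))=s$ and $\nabla\sigma(0)=g'(0)/b$. Put

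$$W(x)=g(\sigma)^T\big(x-\gamma(\sigma)\big)+\tfrac12\|x-\gamma(\sigma)\|^2,\qquad\sigma=\sigma(x).$$

By the equation for $\sigma$ and $g^Ta=0$, the first term has gradient $g(\sigma(x))$. Hence $\nabla W(\gamma(s))=g(s)$. With $\alpha=\nabla\sigma(0)^Tv$, we also get

$$v^T\nabla^2W(0)v=b\alpha^2+\|v-\alpha\,a(0)\|^2>0\qquad\text{for }v\neq0.$$

Let $Q$ be the second-order Taylor polynomial of $W$ at $0$, and $\chi$ a smooth compactly supported function equal to 1 near $0$. The Hessian of $V=Q+\chi(x/r)(W-Q)$ tends uniformly to that of $Q$ as $r\to0$. For small $r$, the function $V$ is thus strongly convex and equals $W$ near $0$.

For small $\epsilon$, take $y(t)=\gamma(\epsilon\sin t)+\epsilon e^{-t}u$, which does not converge. With $s=\epsilon\sin t$, we have $\nabla V(y)=g(s)+O(\epsilon e^{-t})$ and $\dot y=\epsilon\cos t\;a(s)-\epsilon e^{-t}u$. The price of $\dot y$ is therefore $O(\epsilon e^{-t})$, while $-\frac d{dt}V(y)=\epsilon e^{-t}(\|u\|^2+O(\epsilon))$. □

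The trajectory $\gamma(\epsilon\sin t)$ uses free moves only. Isotropy is thus necessary for any condition that permits these moves in both senses, however it treats the other directions.

The Kurdyka–Łojasiewicz inequality holds in every o-minimal structure [12], but Theorem 1 does not. Our example is built on the surface $z=x^s$, a known obstruction to Lipschitz stratification attributed to Parusiński (see [18]).

**Example 1** *In $\mathbb R^4$, let $\sigma=g_2/g_1$ and $h(g)=g_1(g_3/g_1)^\sigma$. Let $\Lambda$ consist of the points and unit normals of the cones $\{g_3=0\}$, $\{g_4=0\}$ and $\{g_1,g_3>0,\ g_4=h(g)\}$. Take $V=\frac12\|x\|^2$ and, for $t\ge2$,*

$$y(t)=(r\cos\theta,\ r\sin\theta,\ e^{-t^2},\ 0),\qquad r=1+\tfrac1t,\quad\theta=\tfrac\pi3+\tfrac1{10}\sin t.$$

The set $\Lambda$ is isotropic, being a finite union of normal bundles. At $g=y(t)$ we have $1<\sigma<3$ and

$$\frac{\nabla h}{h}=\frac{1-\sigma}{g_1}e_1+\frac{\sigma}{g_3}e_3+\log(g_3/g_1)\,\nabla\sigma,$$

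so $\nabla h$ is bounded. The three cones give $\pi(g,e_3)\le g_3$, $\pi(g,e_4)=0$ and $\pi(g,\nabla h-e_4)=O(h)$. The left-hand side and the first two terms on the right thus have bounded price, and hence $\pi(g,\nabla\sigma)=O(t^{-2})$. Since $\nabla\sigma=(-g_2,g_1,0,0)^T/g_1^2$ is the direction of rotation, $\pi(g,\dot y)=O(t^{-2})$. As $-\frac d{dt}V(y)\ge t^{-2}$, condition (3) holds, yet $y$ does not converge.

An o-minimal expansion of the real field that is not polynomially bounded defines the exponential [16], and hence defines this $\Lambda$. Theorems 1 and 2 therefore hold in exactly the polynomially bounded structures.

The next example shows that the criterion cannot be tested on quadratic energies alone.

**Example 2** *In $\mathbb R^2$, let $\Lambda=\{(g,a):g_2=1,\ g^Ta=0\}$.*

This set is not isotropic, but (3) forces convergence for every positive definite quadratic $V$. Otherwise the accumulation points would form a nontrivial connected subset of an ellipse, and one of them would have $g_2\ne1$. Near it, $\pi(g,v)\ge c\|v\|$ for some $c>0$. Each departure from this point to a fixed distance then costs a fixed amount of energy, which cannot happen infinitely often.

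The price must also be at least linear in the distance to $\Lambda$.

**Example 3** *Replace $d_\Lambda$ in (2) by $\omega(d_\Lambda)$, where $\omega$ is nondecreasing, $\omega(0)=0$ and $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon=0$. Take $\Lambda_c$ in $\mathbb R^3$ and $V=\frac12\|x\|^2$.*

Let $g_3=0$ and let $b\perp e_3$ be a unit vector. Writing $b$ as a combination of $e_3$ and $e_3\cos\epsilon+b\sin\epsilon$ shows that its price is at most $\omega(\epsilon)/\sin\epsilon$ for all small $\epsilon$, and hence zero. The spiral of the introduction, placed in the plane $x_3=0$, then satisfies the modified condition.

Finally, the exponent in (5) is optimal.

**Example 4** *Take $\Lambda_c$ in $\mathbb R^2$, $V=\frac12\|x\|^2$, $\phi(t)=1/(\sqrt t\log t)$ and $y(t)=(3+1/\log t,\ \phi(t)\sin t)$ for $t\ge3$.*

Here $\dot y_1=-\phi^2$ and $|y_2\dot y_2|\le2\phi^2$, so (3) holds with $\kappa=5$. For $t_k=k\pi/2$, the series $\sum_k\|y(t_{k+1})-y(t_k)\|^p$ diverges for every $p<2$. In particular the length is infinite.

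## 4 Example of application

### 4.1 System description

We consider two systems that choose their directions from a continuum. In the first, $Y$ is a rectangular matrix, $G=\nabla V(Y)$, and

$$\dot Y=-\sum_jc_j\,u_jv_j^T,\qquad c_j\ge0,\tag{6}$$

where at each time the $(u_j,v_j)$ are singular pairs of $G$. That is, they are unit vectors with $Gv_j=\sigma_ju_j$, $G^Tu_j=\sigma_jv_j$ and $\sigma_j\ge0$. The gains $c_j(t)$ are arbitrary. This includes gradient flow, steepest descent in the spectral norm [3], low-rank truncation, dead zones on the singular values, and any switching among them.

The second is a greedy algorithm $y^{k+1}=y^k+h_ka_k$, where $a_k$ lies in a member $D_k$ of a dictionary $\mathcal D$. Standard analyses require $a_k$ to achieve a given fraction of the best slope in the dictionary [21]. In practice $a_k$ often comes from a local search and is only stationary, a difficulty discussed for rank-one tensors in [15]. Let $g^k=\nabla V(y^k)$ and $\lambda_k=-a_k^Tg^k\ge0$, and let $\Pi_k$ be the orthogonal projection on $T_{a_k}D_k$. We only assume that, for some $\beta>0$,

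$$\|\Pi_kg^k\|\le\beta\lambda_k,\qquad0\le h_k\le\beta\lambda_k,\qquad h_k\lambda_k\le\beta\big(V(y^k)-V(y^{k+1})\big).\tag{7}$$

The first inequality lets the local search stop at any approximately stationary point. If $\nabla V$ is $L$-Lipschitz, the others hold with a suitable $\beta$ for all steps $0\le h_k\le\lambda_k/L$.

### 4.2 Analysis using Theorem 1

The set $\Lambda_{\mathcal D}$ is tame, and is isotropic by Theorem 2. Let $a\in D\in\mathcal D$, and let $\Pi$ be the projection on $T_aD$. Removing from $g$ its components along $a$ and $T_aD$ gives

$$d_{\Lambda_{\mathcal D}}(g,a)\le|g^Ta|+\|\Pi g\|.\tag{8}$$

**Corollary 5** *Let $V$ be $C^2$ and let $Y$ satisfy (6). If $Y$ does not converge, then at every accumulation point there is a matrix $W\ne0$ with $GW^T=0$, $G^TW=0$ and $\nabla^2V[W,W]=0$. In particular $Y$ converges if $V$ is strongly convex.*

**PROOF.** Take for dictionary the manifold of unit rank-one matrices, so that $\Lambda_{\mathcal D}=\{(G,uv^T):Gv=0,\ G^Tu=0\}$. By (8), the price of $\dot Y$ is at most $\sum_jc_j\sigma_j=-\frac d{dt}V(Y)$. For any square matrices $M_1,M_2$ of suitable sizes, the field $G\mapsto M_1G+GM_2$ belongs to $\mathcal F$ after a cutoff and a scaling. Hence $W\in N(G)$ implies $GW^T=0$ and $G^TW=0$, and Theorem 1 applies. □

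**Corollary 6** *Let $\nabla V$ be $L$-Lipschitz and let (7) hold. Then $y^k$ converges or all its accumulation points are degenerate. In particular it converges if $V$ is strongly convex.*

**PROOF.** Join the iterates by segments. By (7) and (8), the integral of the price over segment $k$ is at most

$$h_k\big((1+\beta)\lambda_k+Lh_k\big)\le\beta(1+\beta+L\beta)\big(V(y^k)-V(y^{k+1})\big).$$

If there is an accumulation point, $V(y^k)$ is bounded below and the total price is finite. If that point is non-degenerate, we apply (5) from iterates tending to it and obtain convergence. □

For instance, suppose we repeatedly subtract from a tensor any stationary point of the rank-one approximation problem for the current residual. This is (7) with $V=\frac12\|x\|^2$, $h_k=\lambda_k$ and $\beta=2$. The resulting series of rank-one tensors therefore always converges, although its terms need not be orthogonal and the limiting residual need not be zero.

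## 5 Proof of Theorem 1

### 5.1 Preliminaries and proof structure

We work with the seminorms $[v]_g=\sup_{f\in\mathcal F}f(g)^Tv$, whose null spaces are the $N(g)$. They satisfy

$$[v]_g\le\|v\|,\qquad[v]_{g'}\le[v]_g+\|g-g'\|\,\|v\|,\qquad[v]_g\le\pi(g,v).\tag{9}$$

The first two bounds are immediate. The third holds because, for every $(g',a')\in\Lambda$ and $a\in\mathbb S$,

$$|f(g)^Ta|=|f(g)^Ta-f(g')^Ta'|\le\|g-g'\|+\|a-a'\|.$$

**Lemma 7** *If $\bar x$ is non-degenerate, there are a closed ball $U$ centered at $\bar x$ and a constant $K\ge1$ with the following property. For $x,x'\in U$ with gradients $g,g'$, the vector $v=x'-x$ satisfies*

$$\|g'-g\|\le K\|v\|,\qquad\|v\|^2\le K\big(|v^T(g'-g)|+\|v\|\,[v]_g\big).\tag{10}$$

**PROOF.** The first bound is the local Lipschitz property. Suppose the second fails for all $U$ and $K$. There are then pairs of points tending to $\bar x$ for which $|v^T(g'-g)|/\|v\|^2$ and $[v/\|v\|]_g$ tend to 0. By (9), any subsequential limit of $v/\|v\|$ lies in $N(\nabla V(\bar x))$, so $\bar x$ is degenerate. □

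The idea of the proof is as follows. Isotropy makes the free directions normal to finitely many manifolds in the space of gradients. While the gradient stays near one of them, its increments are nearly tangent and cheap velocities are nearly normal, so (10) should prevent any progress. This orthogonality is the mechanism of [8], where the manifolds are coordinate subspaces.

Our manifolds are curved and may be tangent to each other, so many small normal moves could add up to a tangential displacement. In Section 5.2 we arrange the manifolds in a finite list. In Section 5.3 we prove (5) for displacements that are small compared with the distance to the sets in the list, and then remove these sets one at a time.

### 5.2 Geometry of isotropic sets

We use two more results from tame geometry.

**(T2)** A compact tame set $X$ of dimension $d$ has a filtration $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X$ by closed tame sets, where each stratum $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$, with the following property. There is a constant $C$ such that, whenever $X^{j-1}\subset Z\subset X^j$, every field on $Z$ that is tangent to the strata, 1-Lipschitz and bounded by 1 extends to a $C$-Lipschitz field on $X$ tangent to the strata.

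This is the existence of Mostowski's Lipschitz stratifications [17], proved in [20] for subanalytic sets and in [18,7] for polynomially bounded structures. The extension property is [19, Proposition 1.5], applied to $X^j,X^{j+1},\dots$ in turn.

**(T3)** A bounded tame set is a finite union of sets $E$ in which any two points $p,p'$ are joined by a path in $E$ of length at most $C\|p-p'\|$, for some constant $C$ [13].

**Lemma 8** *Let $\Lambda$ be tame and isotropic, and let $B$ be an open ball. There are sets $\mathbb R^n\setminus B=Y_0\subset Y_1\subset\dots\subset Y_m=\mathbb R^n$ and a constant $C$ such that, with $\theta_i(g)=\min(1,\operatorname{dist}(g,Y_i))$,*

$$\theta_{i-1}(p)\,|v^T(p'-p)|\le C\|p'-p\|\big([v]_p+\|p'-p\|\,\|v\|\big)\tag{11}$$

*for all $i\ge1$, all $p,p'\in Y_i\setminus Y_{i-1}$ and all $v$.*

**PROOF.** Apply (T1) to $\Lambda$ with $g$ as the first factor. By (4), every $(g,a)\in\Lambda$ satisfies $g\in S$ and $a\perp T_gS$ for one of finitely many graphs $S$, each of dimension $d<n$. Each of the $n-d$ scalar equations of such a graph defines a tame $C^1$ hypersurface $H$, and $T_gS$ is the intersection of their tangent spaces.

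Let $X$ be the closure of the union of all the sets $H\cap B$. Stratify it by (T2), and put $X^n=\mathbb R^n$. On the dense subset $(H\cap B)\setminus X^{n-2}$ of $H\cap B$, the tangent space of the stratum equals that of $H$. A continuous field tangent to the strata is therefore tangent to every $H$ throughout $B$. It thus satisfies $f(g)^Ta=0$ for all $(g,a)\in\Lambda$ with $g\in B$.

Let $\tau_j(q)=\min(1,\operatorname{dist}(q,Y_0\cup X^{j-1}))$. We claim that for $q\in X^j\setminus X^{j-1}$ and every unit vector $\xi$ tangent to the stratum at $q$,

$$\tau_j(q)\,|\xi^Tv|\le C[v]_q.\tag{12}$$

We may assume $\tau:=\tau_j(q)>0$. The field equal to $0$ on $X^{j-1}$ and to $\tau\xi$ at $q$ is 1-Lipschitz and bounded by 1. Extend it to $X$ by (T2) if $j<n$, and then to $\mathbb R^n$ by Kirszbraun's theorem. Multiply the result by $\max(0,1-\|g-q\|/\tau)$. The extension is $O(\tau)$ where this factor is nonzero, so the size and Lipschitz constant of the product are bounded independently of $q$. The product vanishes outside $B$, so a fixed multiple of it lies in $\mathcal F$. This proves (12).

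Split each stratum of $X$ by (T3), and list the pieces $E_1,\dots,E_{m-1}$ by nondecreasing dimension of their stratum. Put $E_m=\mathbb R^n\setminus X$ and $Y_i=Y_{i-1}\cup E_i$. If $E_i\subset X^j\setminus X^{j-1}$, then $\theta_{i-1}\le\tau_j$.

For $i=m$ all directions are tangent, and (11) follows from (12). For $i<m$, join $p$ to $p'$ by a unit-speed path $\gamma$ in $E_i$ of length $\ell\le C\|p-p'\|$. Since $\tau_j$ is 1-Lipschitz, (12) and (9) give, almost everywhere,

$$\tau_j(p)\,|\dot\gamma^Tv|\le C[v]_\gamma+\ell\|v\|\le C[v]_p+(C+1)\ell\|v\|.$$

Integrating along $\gamma$ yields (11). □

### 5.3 From small to large displacements

The following estimate will control the accumulation of small moves. Its proof uses McShane's extension formula to split each sequence into a part of bounded variation and a square-summable part.

**Lemma 9** *Let $\rho_0,\dots,\rho_l\ge0$ and $\omega_0\le\dots\le\omega_l$. Suppose that the real sequences $x_j$ and $z_j$ satisfy $|x_j-x_k|,\,|z_j-z_k|\le\rho_j+\rho_k+|\omega_j-\omega_k|$ for all $j,k$. Then, with $\Omega=\omega_l-\omega_0$ and $\Sigma=(\sum_j\rho_j^2)^{1/2}$,*

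$$\Big|\sum_{j<l}(x_j-x_0)(z_{j+1}-z_j)\Big|\le(\Omega+2\Sigma)^2.$$

**PROOF.** Put $\bar x_j=\min_k(x_k+\rho_k+|\omega_j-\omega_k|)$. Then $|\bar x_j-\bar x_k|\le|\omega_j-\omega_k|$, and $\xi_j=x_j-\bar x_j$ satisfies $|\xi_j|\le\rho_j$. Write $z_j=\bar z_j+\zeta_j$ in the same way. With $\Delta$ denoting forward differences, the sum equals

$$\sum(x_j-x_0)\Delta\bar z_j+\sum(\bar x_j-x_0)\Delta\zeta_j+\sum\xi_j\Delta\zeta_j.$$

In absolute value, the first term is at most $(2\Sigma+\Omega)\Omega$. The second is at most $(2\Sigma+2\Omega)\Sigma$ by summation by parts, and the third is at most $2\Sigma^2$. □

Fix $U$ and $K$ as in Lemma 7. For an absolutely continuous curve $y$ in $U$, write $g(t)=\nabla V(y(t))$ and $r(s,t)=\max_{u\in[s,t]}\|y(u)-y(s)\|$.

**Proposition 10** *There are $c_0,C_0>0$, independent of the curve, such that $r(s,t)\le c_0$ implies $r(s,t)^2\le C_0\int_s^t[\dot y]_g$.*

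Apply Lemma 8 with $B$ so large that $\theta_0=1$ on $\nabla V(U)$. Fix $\eta\in(0,1]$ and define

$$P(s,t)=\int_s^t\big([\dot y]_g+\eta\|\dot y\|\big),\qquad q(s,t)=r(s,t)^2+[y(t)-y(s)]_{g(s)},$$

and $\rho^{(i)}(t)=\max(\eta,\theta_i(g(t)))$. We prove by descending induction on $i$ that there are $c_i\in(0,\frac1{2K}]$ and $C_i$, independent of $\eta$, $y$, $s$ and $t$, such that

$$r(s,t)\le c_i\,\rho^{(i)}(s)\quad\Longrightarrow\quad q(s,t)\le C_iP(s,t).\tag{$I_i$}$$

Since $\rho^{(0)}=1$, the proposition follows from $(I_0)$ by letting $\eta\to0$.

For $i=m$ we have $\rho^{(m)}=\eta$, and we take $c_m=\frac1{2K}$. Then $r(s,t)^2\le\eta\int_s^t\|\dot y\|\le P(s,t)$. Also $\|g(u)-g(s)\|\le\eta$ on $[s,t]$, so (9) gives $[y(t)-y(s)]_{g(s)}\le P(s,t)$. Thus $(I_m)$ holds with $C_m=2$.

Assume now $(I_i)$ for some $i\ge1$, and write $\rho=\rho^{(i)}$ and $c=c_i$. Fix $[s,t]$, put $R=\rho^{(i-1)}(s)\le1$, and suppose $r(s,t)\le\epsilon R$. The constant $\epsilon$ will become $c_{i-1}$. We require $(2/c+3K)\epsilon\le\frac12$, and one more smallness condition in Claim 1. Below, $C$ denotes constants that depend only on $n$, $K$, $c_i$, $C_i$ and the constant in (11).

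If $r(s,t)\le c\rho(s)$, then $(I_i)$ already gives the conclusion. We may therefore assume $\rho(s)<\epsilon R/c$. Since $|\rho(u)-\rho(u')|\le K\|y(u)-y(u')\|$, we get

$$\rho(u)\le(1/c+K)\epsilon R\le R/4\qquad\text{for all }u\in[s,t].$$

In particular $\eta<R$, so $R=\theta_{i-1}(g(s))$. For each $u$, choose $p(u)\in Y_i$ with $\|p(u)-g(u)\|\le2\rho(u)$. Then $\|p(u)-g(s)\|\le R/2$. Hence $\theta_{i-1}(p(u))\ge R/2$, and $p(u)\in Y_i\setminus Y_{i-1}$.

**Claim 1:** For $u,u'\in[s,t]$, the vector $v=y(u')-y(u)$ satisfies

$$\|v\|\le C\big(\rho(u)+\rho(u')+[v]_{g(u)}/R\big).$$

**PROOF.** We may assume $\sigma:=\rho(u)+\rho(u')\le\|v\|$. Then $\|p(u')-p(u)\|\le(K+2)\|v\|$, and $[v]_{p(u)}\le[v]_{g(u)}+2\|v\|^2$ by (9). Inequality (11) gives

$$|v^T(g(u')-g(u))|\le2\sigma\|v\|+\frac CR\|v\|\big([v]_{g(u)}+\|v\|^2\big).$$

Inserting this in (10) and using $R\le1$, we obtain $\|v\|\le C(\sigma+[v]_{g(u)}/R+\|v\|^2/R)$. As $\|v\|\le2\epsilon R$, the last term is absorbed by the left-hand side when $\epsilon$ is small enough. □

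Claim 1 bounds displacements in terms of their seminorm. We next bound the seminorm.

**Claim 2:** There are constants $M,C'$, depending on the same data as $C$, such that every $[s',t']\subset[s,t]$ with $P(s',t')\le R^2/M^2$ satisfies $q(s',t')\le C'P(s',t')$.

**PROOF.** Let $t_0=s'$. Let $t_{k+1}$ be the first time in $(t_k,t']$ at which $\|y-y(t_k)\|=c\rho(t_k)$, as long as there is one. Since $\rho\ge\eta$, this stops at some $t_J$. If $J=0$, the claim follows from $(I_i)$, so assume $J\ge1$.

Write $y^k,g^k,\rho_k$ for the values at $t_k$, and $P_{kl}=P(t_k,t_l)$. As $Kc\le\frac12$, we have $\frac12\rho_k\le\rho_{k+1}\le\frac32\rho_k$. Applying $(I_i)$ to each step gives, for $k<l\le J$,

$$\sum_{j=k}^{l}\rho_j^2+\sum_{j=k}^{l-1}[y^{j+1}-y^j]_{g^j}\le CP_{kl}.\tag{13}$$

We show by induction on $l$ that

$$[y^l-y^k]_{g^k}\le MP_{kl}\qquad\text{for all }k\le l.\tag{14}$$

This is trivial for $l=0$ and for $k=l$. Suppose it holds up to $l-1$, and put $\omega_j=MP_{0j}/R$. Claim 1 gives

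$$\|y^j-y^{j'}\|\le C\big(\rho_j+\rho_{j'}+|\omega_j-\omega_{j'}|\big)\tag{15}$$

for $j,j'\le l-1$. Since $\|y^l-y^{l-1}\|=c\rho_{l-1}$ and $\rho_{l-1}\le2\rho_l$, it also holds for $j,j'\le l$ with a larger $C$. That constant depends on neither $l$ nor $M$.

For $f\in\mathcal F$ and $k<l$, write

$$f(g^k)^T(y^l-y^k)=\sum_{j=k}^{l-1}f(g^j)^T(y^{j+1}-y^j)-\sum_{j=k}^{l-1}\big(f(g^j)-f(g^k)\big)^T(y^{j+1}-y^j).$$

The first sum is at most $CP_{kl}$ by (13). By (10), the sequence $f(g^j)$ also satisfies (15) up to a factor $K$. We can thus apply Lemma 9, after scaling, to each coordinate of the second sum. Here $\Sigma^2\le CP_{kl}$ by (13), and $\Omega=MP_{kl}/R\le\sqrt{P_{kl}}$ because $P_{kl}\le R^2/M^2$. Taking the supremum over $f$, we find $[y^l-y^k]_{g^k}\le CP_{kl}$, with $C$ independent of $l$ and $M$. Choosing $M$ at least equal to this constant proves (14).

Put $P'=P(s',t')$. By (13) and (15), $\rho_k$ and $\|y^k-y^0\|$ are at most $C\sqrt{P'}$ for all $k\le J$. Every point of $y([s',t'])$ is within $c\rho_k$ of some $y^k$, so $r(s',t')^2\le CP'$. Finally, (9), (14) and $(I_i)$ on $[t_J,t']$ give

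$$[y(t')-y^0]_{g^0}\le[y^J-y^0]_{g^0}+[y(t')-y^J]_{g^J}+K\|y^J-y^0\|\,c\rho_J\le(M+C)P'.\qquad□$$

**PROOF of Proposition 10.** It remains to deduce $(I_{i-1})$. Write $P=P(s,t)$. If $P\le R^2/M^2$, Claim 2 applies directly.

Otherwise $r(s,t)^2\le R^2\le M^2P$. Cut $[s,t]$ into at most $2M^2P/R^2$ intervals $[s',t']$ to which Claim 2 applies. By (9), each of them satisfies

$$[y(t')-y(s')]_{g(s)}\le C'P(s',t')+2K\epsilon^2R^2\le C'P(s',t')+R^2.$$

Summing gives $[y(t)-y(s)]_{g(s)}\le(C'+2M^2)P$. Hence $(I_{i-1})$ holds with $c_{i-1}=\epsilon$. □

### 5.4 Completion of the proof

Let $\bar x$ be non-degenerate, and choose $\delta\le c_0$ such that $U$ has radius at least $2\delta$. Suppose $\|y(s)-\bar x\|\le\delta$. Stop the curve when it first reaches distance $\delta$ from $y(s)$, or at time $t$ if this comes first. Proposition 10 applies to the stopped curve, and together with the last inequality in (9) it gives (5).

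Suppose now that $y$ satisfies (3) and has a non-degenerate accumulation point $\bar y$. Then $V(y(t))$ is nonincreasing and tends to $V(\bar y)$. Take $s_k\to\infty$ with $y(s_k)\to\bar y$. For large $k$, (5) gives

$$\sup_{t\ge s_k}\ \min\big(\delta,\|y(t)-y(s_k)\|\big)^2\le C\kappa\big(V(y(s_k))-V(\bar y)\big).$$

The right-hand side tends to 0, so $y$ converges to $\bar y$. □

## 6 Conclusions and Open Research Directions

Among tame decrease conditions of the form (3), those that force convergence are exactly those whose free moves are isotropic. Coordinate-wise decrease is the case of a finite dictionary. A linear change of variables preserves isotropy and changes the price by a bounded factor. For such changes, Theorem 1 thus gives the coordinate-independent formulation asked for in [8]. Several questions remain.

*Size of the constant:* The constant in (5) comes from a stratification and is not explicit. It would be useful to know how it grows with the dimension for singular pairs and for rank-one tensors.

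*Vanishing curvature:* Our proof uses (10) at every scale. We do not know whether isotropy still forces bounded trajectories to converge when $V$ is only strictly convex.

*Position-dependent conditions:* Invariance under nonlinear changes of variables would require free moves that depend on the position as well as on the gradient. We have not characterized the conditions of this more general kind that force convergence.
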